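\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vsp}{\mathcal{V}_R^{\rm Sp}}
\newcommand{\Usp}{\mathcal{U}_R^{\rm Sp}}
\newcommand{\bprow}{{\rm bp}_{\rm row}}
\newcommand{\bpcol}{{\rm bp}_{\rm col}}
\newcommand{\BP}{{\rm BP}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\gap}{gap}

\title{Exact Breakdown Points of Spherically Normalized SVD:
An eigengap formula and its computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
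Normalizing the rows and columns of a data matrix is an inexpensive way to
protect its singular subspaces from outliers. For the resulting method,
Spherically Normalized SVD, only one-sided bounds on the breakdown points have
been available. This study determines the row-wise and column-wise breakdown
points of both singular subspaces. For the right subspace, the row-wise
breakdown point is the smallest $k$ such that deleting some $k$ normalized rows
leaves an eigengap of at most $k$, and the column-wise breakdown point is one.
No distributional assumption is needed. We also prove upper bounds on the
block-wise breakdown points. For large, nearly low-rank matrices they match the
lower bound to first order, even if all outliers lie in a single column. If $g$
is the eigengap of the full normalized data, the row-wise breakdown point lies
between $\lceil g/2\rceil$ and $\lceil g\rceil+1$, and both ends are attained.
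Computing it is NP-hard, but for every fixed $\eps>0$ it can be approximated
within a factor $1+\eps$ in time polynomial in both dimensions of the matrix.
\end{abstract}

\section{INTRODUCTION}

A few large entries of a data matrix can move its leading singular subspaces to
a right angle from their original positions. Spherically Normalized SVD (SpSVD),
proposed by \citet{han2024}, limits this effect by scaling the rows, or the
columns, to unit length before taking an SVD. A user of the method would like to
know how many outliers it tolerates on the matrix at hand.

The main robustness theorem of \citet{han2024} gives a partial answer. For the
rank-$R$ right singular subspace, breakdown requires at least $n_R$ contaminated
rows, where $n_R$ is defined by a search over submatrices, and $R+1$
contaminated columns suffice. The theorem gives no upper bound on the number of
rows. Its authors note that the lower bound is not optimal and is costly to
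evaluate, and they ask for a tighter bound that is easier to compute.

In this work we replace both inequalities by equalities
(Theorem~\ref{thm:main}). The row-wise breakdown point is a number $m_R\ge n_R$
that depends only on the eigengaps of subsamples, and the column-wise breakdown
point is $1$. We also bound the number of extra rows needed when the
contamination is confined to a few columns. For strong low-rank signals observed
with noise, with $n$ and $p$ comparable, $m_R$ is of order $n$, whereas the extra
number is $O(1)$ for $R+1$ columns and $O(\sqrt n)$ for one column.

We then answer the computational question. Unless ${\rm P}={\rm NP}$, no lower
bound that is computable in polynomial time is always at least $n_R$
(Theorem~\ref{thm:hard}). On the other hand, a single SVD determines $m_R$ up to
a factor of about two (Theorem~\ref{thm:gap}), and any fixed relative accuracy
can be certified in polynomial time (Theorem~\ref{thm:ptas}). Proofs are given
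in the Appendix.

\paragraph{Related Works}
Three lines of work are relevant.
(1) Breakdown of normalized PCA: SpSVD builds on the spherical PCA of
\citet{locantore1999}. Apart from \citet{han2024}, the closest work is
\citet{han2025}, where the breakdown point of winsorized PCA, which has
spherical PCA as a limit, is bounded below by a multiple of the sample eigengap.
\citet{kim2025} prove a bound of the same type for generalized Kendall's tau
matrices. The inequality $m_R\ge g/2$ below is of this known type. The exact
formula, which also covers winsorized PCA, and the upper bounds on the number of
rows are new to our knowledge.
(2) Attacks on subspaces: \citet{li2020} find optimal attacks on ordinary PCA
when the energy of the perturbation is limited, rather than the number of rows.
\citet{hubert2026} bound the cellwise breakdown value of orthogonally
equivariant PCA, with outliers allowed in all columns. The device of moving all
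cases onto a hyperplane by changing one cell in each, described there, is the
basis of our short proof of the column-wise result.
(3) Tools: Our lower bound applies the $\sin2\theta$ theorem of
\citet{davis1970} twice. Our algorithm combines Maurey's sampling argument
\citep{pisier1981}, used for enumeration as in \citet{barman2015}, with the
pipage rounding of \citet{ageev2004}. Encoding a graph problem in the top
eigenvalue of a principal submatrix is familiar from sparse PCA
\citep{magdon2015}.

%---------------------------------------------------------------------------
\section{SpSVD AND ITS BREAKDOWN POINTS}\label{sec:setup}

\paragraph{Background}
Let $X=(x_1,\dots,x_n)^T\in\Rb^{n\times p}$ have no zero row or column, and fix
$1\le R<n\wedge p$. For a symmetric matrix $A$, let
$\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and put
\[
 \gap(A)=\lambda_R(A)-\lambda_{R+1}(A).
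\]
A \emph{leading subspace} of $A$ is a span of orthonormal eigenvectors for
$\lambda_1(A),\dots,\lambda_R(A)$. It is unique if $\gap(A)>0$. Define
\[
 y_i=\frac{x_i}{\|x_i\|},\qquad S=S(X)=\sum_{i=1}^n y_iy_i^T,\qquad
 \ell_j=\lambda_j(S),\qquad g=\gap(S).
\]
The rank-$R$ right singular subspace $\Vsp(X)$ of SpSVD is a leading subspace of
$S(X)$, and the left one is $\Usp(X)=\Vsp(X^T)$. The remaining steps of SpSVD
pair the singular vectors and do not change these spans. We assume $g>0$
throughout, so that the target $\Vc=\Vsp(X)$ is well defined. The orthogonal
projections onto $\Vc$ and $\Vc^\perp$ are denoted by $P$ and $\Pi$.

\paragraph{Breakdown of Subspaces}
We use the definitions of \citet{han2024}. Let $\theta(\cdot,\cdot)$ be the
largest canonical angle, which is a metric on $R$-dimensional subspaces. The
statistic $\Vsp$ \emph{breaks down at block-size $(k,l)$} if
\begin{equation}\label{eq:break}
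 \sup_Z\theta\big(\Vsp(Z),\Vc\big)=\pi/2,
\end{equation}
where $Z$ ranges over the matrices that agree with $X$ outside some $k\times l$
submatrix. Let $\kappa(l)$ be the smallest such $k$ for a given $l$. This is a
non-increasing function of $l$. The row-wise breakdown point is
$\bprow(\Vsp;X)=\kappa(p)$, and the column-wise breakdown point $\bpcol(\Vsp;X)$
is the smallest $l$ with breakdown at $(n,l)$. The set $\BP(\Vsp;X)$ of
block-wise breakdown points consists of the coordinatewise minimal block-sizes at
which breakdown occurs. Each of them has the form $(\kappa(l),l)$. The
definitions for $\Usp$ are the same.

A zero row of $Z$ is left as zero by the normalization. If $S(Z)$ has several
leading subspaces, the supremum in \eqref{eq:break} includes all of them.
Proposition~\ref{prop:ties} shows that this convention has almost no effect.

\paragraph{Known Bounds}
For $I\subset\{1,\dots,n\}$, write
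\[
 C_I=\sum_{i\in I}y_iy_i^T,\qquad A_I=S-C_I .
\]
In this notation the lower bound of \citet{han2024} is
\begin{equation}\label{eq:nR}
 n_R=\min\Big\{k\ge1:\ \min_{|I|=k}
 \big[\lambda_R(A_I)-\lambda_1(\Pi A_I\Pi)\big]\le k\Big\}.
\end{equation}
Their Theorem 5 states that $\kappa(l)\ge n_R$ for all $l$ and that
$\bpcol(\Vsp;X)\le R+1$, together with the transposed statements for $\Usp$.

%---------------------------------------------------------------------------
\section{EXACT ROBUSTNESS OF SpSVD}\label{sec:main}

Define
\begin{equation}\label{eq:mR}
 \gamma_k=\min_{|I|=k}\gap(A_I),\qquad
 m_R=m_R(X)=\min\{k\ge1:\gamma_k\le k\}.
\end{equation}
The minimum exists because $\gamma_n=0$. Unlike \eqref{eq:nR}, this definition
does not refer to the target subspace. For the block-wise statement we also need
\[
 \delta=\frac{n\sqrt{R/p}+\ell_{R+1}+\log(2R)}{\ell_R}.
\]

\begin{thm}\label{thm:main}
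The following hold for every $X$ and $R$ as in Section~\ref{sec:setup}.
\begin{enumerate}[leftmargin=8mm,label=(\roman*)]
\item $\bprow(\Vsp;X)=m_R$. If $Z$ is obtained by replacing $k<m_R$ rows of $X$,
then $\sin\theta(\Vsp(Z),\Vc)\le k/\gamma_k<1$.
\item $\bpcol(\Vsp;X)=1$.
\item With the absolute constant $c=2304$,
\begin{align}
 m_R\le\kappa(l)&\le m_R+\lfloor\ell_{R+1}\rfloor+1
   &&\text{for } R+1\le l\le p,\label{eq:wide}\\
 m_R\le\kappa(l)&\le m_R+\lceil cn\delta\rceil
   &&\text{for } 1\le l\le p.\label{eq:narrow}
\end{align}
\end{enumerate}
If $\gap(S(X^T))>0$, the transposed statements hold for $\Usp$. In particular,
$\bpcol(\Usp;X)=m_R(X^T)$ and $\bprow(\Usp;X)=1$.
\end{thm}

The lower bound in (i) comes from comparing both the clean and the contaminated
data with the rows they have in common. If these rows have an eigengap above $k$,
adding any $k$ unit vectors turns their leading subspace by less than $\pi/4$.
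The clean and the contaminated subspaces are then less than $\pi/2$ apart. If the
eigengap is below $k$, the Borsuk--Ulam theorem supplies one direction such that
$k$ outliers in that direction cause breakdown. Thus the two thresholds coincide.

By (i), some block-wise breakdown point has exactly $m_R$ rows, and by (iii) none
has more than $m_R+\lceil cn\delta\rceil$ rows. The columns in \eqref{eq:wide}
may be any prescribed set of $R+1$ columns. We have not tried to optimize $c$.

An implementation of SpSVD returns just one leading subspace when eigenvalues are
tied. The theorem is essentially independent of how this is done.

\begin{prop}\label{prop:ties}
Suppose that ties are resolved by an arbitrary fixed rule. Then
Theorem~\ref{thm:main} remains valid, except that when $\gamma_{m_R}=m_R$ the
equality in (i) becomes $\bprow(\Vsp;X)\in\{m_R,m_R+1\}$. For $n\ge3$, the
matrices $X$ with $\gamma_{m_R}=m_R$ form a Lebesgue null set.
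\end{prop}

The proof of Theorem~\ref{thm:main}(i) uses only two properties of the
normalization: transformed rows have norm at most one, and every unit vector is a
possible transformed row. Hence it also gives the exact row-wise breakdown point
of winsorized PCA with a fixed radius $r$, for the largest-angle notion of
breakdown in \citet{han2025}. One takes $y_i=x_i/\max\{r,\|x_i\|\}$ in
\eqref{eq:mR}.

%---------------------------------------------------------------------------
\section{COMPUTATION OF THE BREAKDOWN POINT}\label{sec:comp}

\paragraph{Bounds from One SVD}
Deleting a row can increase the eigengap by as much as one. A well-chosen
deletion increases even its \emph{square} by at most one.

\begin{lem}\label{lem:delete}
Let $A=\sum_{i=1}^Ny_iy_i^T$, where $N\ge1$ and $\|y_i\|\le1$. Then
$\gap(A-y_iy_i^T)^2\le\gap(A)^2+1$ for some $i$.
\end{lem}

This turns any subset of rows, including the empty one, into an upper bound on
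the breakdown point.

\begin{thm}\label{thm:gap}
For every $I\subset\{1,\dots,n\}$,
\begin{equation}\label{eq:cert}
 m_R\le\psi(I):=\max\big\{|I|,\ \lceil\gap(A_I)\rceil+1\big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
 \lceil g/2\rceil\le n_R\le m_R\le
 \min\Big\{\lceil g\rceil+1,\ \Big\lceil\frac n{R+1}\Big\rceil\Big\}.
\end{equation}
\end{thm}

The bounds \eqref{eq:sandwich} require one more singular value than SpSVD
itself. They show that a large eigengap is necessary for robustness as well as
sufficient. Section~\ref{sec:ex} shows that $\lceil g/2\rceil$ and
$\lceil g\rceil+1$ are both attained.

\paragraph{Computational Complexity}
The next result applies to $n_R$, to $m_R$, and to everything between them.

\begin{thm}\label{thm:hard}
Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returns a number $L(X)$
with $n_1(X)\le L(X)\le m_1(X)$ for all $X$ as in Section~\ref{sec:setup} with
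entries in $\{0,1\}$.
\end{thm}

\paragraph{Algorithm}
This obstruction disappears if a small relative error is allowed. Write
$Y_i=y_iy_i^T$. Algorithm~\ref{alg} guesses a few rows that represent the optimal
set of deleted rows, finds a set that resembles the guess, and evaluates
\eqref{eq:cert} on it. For a matrix $T$ and weights $a\in[0,1]^n$, it uses
\[
 f_T(a)=\Big\|\sum_ia_iY_i-T\Big\|_{\rm F}^2,\qquad
 \Phi_T(a)=f_T(a)+\sum_ia_i(1-a_i).
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$X$, $R$, and $\eps\in(0,1)$}
\KwOut{an integer $\widehat m$}
Set $s=\lceil49/\eps^2\rceil$. Examine all $I$ with $|I|\le s$, and return $m_R$
if $m_R\le s$\;
\For{$k=s+1,\dots,n$ and $(i_1,\dots,i_s)\in\{1,\dots,n\}^s$}{
 Set $T=(k/s)(Y_{i_1}+\dots+Y_{i_s})$\;
 Find $a\in[0,1]^n$ minimizing $f_T(a)$ subject to $\sum_ia_i=k$\;
 \While{$a$ has two non-integer coordinates $i\ne j$}{
  Move $a$ to an endpoint of $\{a+t(e_i-e_j):t\in\Rb\}\cap[0,1]^n$ with the
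  smaller value of $\Phi_T$\;}
 Record $\psi(\{i:a_i=1\})$\;}
Return the smallest recorded value\;
\caption{Approximation of the Row-wise Breakdown Point}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:ptas}
Algorithm~\ref{alg} returns $\widehat m$ with
$\widehat m/(1+\eps)\le m_R\le\widehat m$. For rational $X$, its running time is
$n^{O(1/\eps^2)}$ times a polynomial in the input length, uniformly in $p$ and
$R$.
\end{thm}

%---------------------------------------------------------------------------
\section{EXAMPLES}\label{sec:ex}

\paragraph{Planar Data}
Let $p=2$ and $R=1$, and represent $y_i=(\cos\phi_i,\sin\phi_i)^T$ by the complex
number $\zeta_i=\exp(2\mathrm i\phi_i)$. Put $\sigma_I=\sum_{i\notin I}\zeta_i$
and $\omega=\sigma_\emptyset/|\sigma_\emptyset|$. The quadratic form of $A_I$ at
$(\cos\phi,\sin\phi)^T$ equals
$\{n-|I|+{\rm Re}(\sigma_I\exp(-2\mathrm i\phi))\}/2$. Hence
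\[
 \gap(A_I)=|\sigma_I|,\qquad
 \lambda_1(A_I)-\lambda_1(\Pi A_I\Pi)
 =\tfrac12\{|\sigma_I|+{\rm Re}(\sigma_I\bar\omega)\}.
\]
(a) Take $N+g$ points with $\zeta_i=1$ and $N\ge1$ points with $\zeta_i=-1$.
Deleting $\lceil g/2\rceil$ points of the first kind shows that
$m_1=\lceil g/2\rceil$.

\noindent
(b) Fix an odd positive integer $g$, and take $N$ points at each of
$\exp(\pm\mathrm i\alpha)$, where $2N\cos\alpha=g$. As $N\to\infty$, we have
${\rm Re}\,\sigma_I\to g$ uniformly over $|I|\le g$. If $|I|=g$, then
$|{\rm Im}\,\sigma_I|\ge|\sin\alpha|\to1$ because $g$ is odd. For large $N$,
therefore, $\gamma_k>k$ for all $k\le g$, and $m_1=g+1$.

\noindent
(c) Take $12N$ points with $\zeta_i=1$ and $5N$ points with $\zeta_i=\mathrm i$.
Then $\gamma_k\ge(17N-k)/\sqrt2$, so $m_1\ge17(\sqrt2-1)N>7.04N$. Deleting $7N$
points of the first kind makes the bracket in \eqref{eq:nR} equal to
$(5\sqrt2+85/13)N/2<7N$, so $n_1\le7N$. Thus $m_R-n_R$ can grow linearly in $n$,
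although the relative difference in this example is small.

\paragraph{Low-rank Signal with Noise}
Let $X=L+E$, where $L$ has fixed rank $R$ and $n\asymp p\to\infty$. Suppose that
$\|E\|=O(\sqrt n)$, $\min_i\|x_i\|\gtrsim\sqrt p$ and $\ell_R\asymp n$. Scaling
the rows of $L$ preserves its rank, so
$\ell_{R+1}\le\|E\|^2/\min_i\|x_i\|^2=O(1)$ and $\delta=O(n^{-1/2})$.
Theorems~\ref{thm:main} and~\ref{thm:gap} give
\[
 m_R\asymp n,\qquad \kappa(R+1)=m_R+O(1),\qquad \kappa(1)=m_R+O(\sqrt n).
\]
To first order, breakdown takes as many single cells in one column as it takes
entire rows.

%---------------------------------------------------------------------------
\section{CONCLUSIONS AND FUTURE WORKS}
We have determined the row-wise and column-wise breakdown points of both singular
subspaces of SpSVD. The nontrivial one is comparable to the eigengap of the
normalized data, is NP-hard to compute, and has a polynomial-time approximation
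scheme.

Two questions remain. For $l<p$, we have located $\kappa(l)$ only up to the
additive terms in Theorem~\ref{thm:main}(iii), and we do not know whether the
term $O(\sqrt n)$ in the last example is necessary. Also, the exponent in
Theorem~\ref{thm:ptas} is too large for routine use, so a practical method that
narrows the interval \eqref{eq:sandwich} would be of interest.

\begin{thebibliography}{99}
\bibitem[Ageev and Sviridenko(2004)]{ageev2004}
Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: a new method of
constructing algorithms with proven performance guarantee.
\emph{J. Comb. Optim.} 8, 307--328.
\bibitem[Barman(2015)]{barman2015}
Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs
via an approximate version of Carath\'eodory's theorem. \emph{STOC}.
\bibitem[Davis and Kahan(1970)]{davis1970}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
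perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\bibitem[Garey et al.(1976)]{garey1976}
Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified
NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 237--267.
\bibitem[Han et al.(2024)]{han2024}
Han, S., Kim, K. and Jung, S. (2024). Robust SVD made easy: A fast and reliable
algorithm for large-scale data analysis. arXiv:2402.09754.
\bibitem[Han et al.(2025)]{han2025}
Han, S., Kim, K. and Jung, S. (2025). Subspace recovery in winsorized PCA:
Insights into accuracy and robustness. arXiv:2502.16391.
\bibitem[Hubert et al.(2026)]{hubert2026}
Hubert, M., Raymaekers, J. and Rousseeuw, P. J. (2026). Cellwise outliers.
arXiv:2604.14182.
\bibitem[Kim and Jung(2025)]{kim2025}
Kim, M. and Jung, S. (2025). Robust and differentially private principal
component analysis. arXiv:2507.15232.
\bibitem[Kozlov et al.(1979)]{kozlov1979}
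Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1979). Polynomial solvability
of convex quadratic programming. \emph{Soviet Math. Dokl.} 20, 1108--1111.
\bibitem[Li et al.(2020)]{li2020}
Li, F., Lai, L. and Cui, S. (2020). On the adversarial robustness of subspace
learning. \emph{IEEE Trans. Signal Process.} 68. arXiv:1908.06210.
\bibitem[Locantore et al.(1999)]{locantore1999}
Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. and
Cohen, K. L. (1999). Robust principal component analysis for functional data.
\emph{Test} 8, 1--73.
\bibitem[Magdon-Ismail(2015)]{magdon2015}
Magdon-Ismail, M. (2015). NP-hardness and inapproximability of sparse PCA.
arXiv:1502.05675.
\bibitem[Pisier(1981)]{pisier1981}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem[Tropp(2012)]{tropp2012}
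Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 389--434.
\end{thebibliography}

%---------------------------------------------------------------------------
\section{Appendix}
\subsection{TECHNICAL DETAILS}

Throughout the Appendix, $m=m_R$, and $I_0$ is a set with $|I_0|=m$ and
$\gap(A_{I_0})=\gamma_m\le m$.

\subsubsection{Auxiliary Lemmas}
The first lemma is the $\sin2\theta$ theorem of \citet{davis1970} for a
semidefinite perturbation. We include a proof.

\begin{lem}\label{lem:dk}
Let $A$ be symmetric with $\gamma=\gap(A)>k$, and let $0\preceq B\preceq k\,\Id$.
Then $A$ and $M=A+B$ have unique leading subspaces $\Uc$ and $\Wc$, and
$\theta(\Uc,\Wc)\le\frac12\arcsin(k/\gamma)$.
\end{lem}
\begin{proof}
Uniqueness follows from
$\lambda_R(M)\ge\lambda_R(A)>\lambda_{R+1}(A)+k\ge\lambda_{R+1}(M)$. Assume
$\theta=\theta(\Uc,\Wc)>0$, and let $u\in\Uc$ and $w\in\Wc$ be unit principal
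vectors for this angle. The projection of $w$ on $\Uc$ is $u\cos\theta$, and that
of $u$ on $\Wc$ is $w\cos\theta$. Hence there are unit vectors $u'\in\Uc^\perp$
and $w'\in\Wc^\perp$ with
\[
 w=u\cos\theta+u'\sin\theta,\qquad w'=-u\sin\theta+u'\cos\theta .
\]
Since $u^TAu'=0$ and $w^TMw'=0$,
\[
 \tfrac12\sin2\theta\,(u^TAu-u'^TAu')=w^TBw'
 =w^T\big(B-\tfrac k2\Id\big)w'\le\tfrac k2 .
\]
The difference on the left is at least $\gamma$, so $\sin2\theta\le k/\gamma$.
Also
\[
 \cos2\theta\,(w^TMw-w'^TMw')=u^TMu-u'^TMu'\ge\gamma-k>0 .
\]
The difference on the left is positive, so $2\theta<\pi/2$.
\end{proof}

Call a symmetric matrix $M$ \emph{broken} if some nonzero $w\in\Vc^\perp$ lies in
every leading subspace of $M$. If $S(Z_t)\to M$ and $M$ is broken, then
$\theta(\Vsp(Z_t),\Vc)\to\pi/2$, however ties are resolved. Indeed, the
Grassmannian is compact, and every limit of leading subspaces of $S(Z_t)$ is a
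leading subspace of $M$. To prove breakdown, it therefore suffices to attain or
approach a broken matrix.

\begin{lem}\label{lem:bu}
Let $A$ be symmetric, let $k>0$, and let $\Ec\subset\Rb^p$ be a subspace of
dimension $R+1$ such that $k+b^TAb>\lambda_R(A)$ for all unit vectors $b\in\Ec$.
Then $A+kbb^T$ is broken for some unit vector $b\in\Ec$.
\end{lem}
\begin{proof}
Put $\tau=\lambda_R(A)$, $M_b=A+kbb^T$ and $w(b)=(M_b-\tau\Id)_+\,b$, where
$(\cdot)_+$ replaces negative eigenvalues by zero. The map $w$ is continuous and
odd on the unit sphere of $\Ec$. It does not vanish, because
\[
 b^Tw(b)\ge b^T(M_b-\tau\Id)b=k+b^TAb-\tau>0 .
\]
By interlacing, $\lambda_{R+1}(M_b)\le\tau$. Thus $w(b)$ is a combination of
eigenvectors whose eigenvalues strictly exceed $\lambda_{R+1}(M_b)$, and it lies
in every leading subspace of $M_b$. Finally, $b\mapsto Pw(b)$ is a continuous odd
map from an $R$-dimensional sphere to the $R$-dimensional space $\Vc$. By the
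Borsuk--Ulam theorem it has a zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
The statements for $\Usp$ follow by transposition, so we consider $\Vsp$.

\begin{proof}[Proof of (i)]
Let $Z$ be obtained by replacing the rows in $I$, where $|I|=k<m$. Then
$\gap(A_I)\ge\gamma_k>k$. We have $S=A_I+C_I$ and $S(Z)=A_I+B$, where $C_I$ and
$B$ are positive semidefinite with trace at most $k$. Let $\Uc$ be the leading
subspace of $A_I$. Two applications of Lemma~\ref{lem:dk} give
\[
 \theta(\Vsp(Z),\Vc)\le\theta(\Vsp(Z),\Uc)+\theta(\Uc,\Vc)
 \le\arcsin(k/\gamma_k)<\pi/2 .
\]
This proves the angle bound and $\bprow(\Vsp;X)\ge m$.

For the converse, let $|I|=k\ge1$, let $u_1,\dots,u_p$ be ordered orthonormal
eigenvectors of $A_I$, and put $\Ec={\rm span}(u_1,\dots,u_{R+1})$.

Suppose that $\gap(A_I)<k$. Every unit vector $b\in\Ec$ satisfies
$k+b^TA_Ib\ge k+\lambda_{R+1}(A_I)>\lambda_R(A_I)$. Replace each row in $I$ by
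the vector $b$ of Lemma~\ref{lem:bu}. Then $S(Z)=A_I+kbb^T$ is broken.

Suppose that $\gap(A_I)=k$. Replace each row in $I$ by $u_{R+1}$. Then
${\rm span}(u_1,\dots,u_{R-1},u)$ is a leading subspace of $S(Z)$ for every unit
vector $u\in{\rm span}(u_R,u_{R+1})$. These subspaces cover $\Ec$, and
$\Ec\cap\Vc^\perp\ne\{0\}$ by counting dimensions. Hence one of them is at angle
$\pi/2$ from $\Vc$.

Taking $I=I_0$ gives $\bprow(\Vsp;X)\le m$.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $g>0$, the matrix $X$ has $R$ linearly independent columns. As $R<p$, we
can choose a further column $j$. Let $e$ be the $j$th coordinate vector and
$v=Pe$.

If $v\ne0$, put $Z=X-Xve^T/\|v\|^2$. Only column $j$ is changed, so $Z$ has rank
at least $R$, and $Zv=0$. Every leading subspace of $S(Z)$ lies in the row space
of $Z$ and is therefore orthogonal to $v\in\Vc$. Its angle with $\Vc$ is $\pi/2$.

If $v=0$, put $Z_t=X+t\mathbf 1_ne^T$. As $t\to\infty$, $S(Z_t)$ tends to
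$nee^T$, which is broken because $e\in\Vc^\perp$.
\end{proof}

\begin{proof}[Proof of (iii)]
By (i) and (ii), $m=\kappa(p)\le\kappa(l)\le\kappa(1)\le n$. It remains to bound
$\kappa(R+1)$ and $\kappa(1)$, and in each case we may assume that the claimed
bound is less than $n$. Put $\nu=\ell_{R+1}$. For every $I\supset I_0$,
\begin{equation}\label{eq:lamR}
 \lambda_R(A_I)\le\lambda_R(A_{I_0})\le m+\lambda_{R+1}(A_{I_0})\le m+\nu .
\end{equation}

For \eqref{eq:wide}, take $I\supset I_0$ of size $k=m+\lfloor\nu\rfloor+1$. By
\eqref{eq:lamR}, $k>\lambda_R(A_I)$. As $A_I\succeq0$, Lemma~\ref{lem:bu} applies
with $\Ec$ spanned by any $R+1$ coordinate vectors. With the resulting $b$,
replace $x_i$ by $x_i+tb$ for $i\in I$. This changes a $k\times(R+1)$ block, and
$S(Z_t)$ tends to the broken matrix $A_I+kbb^T$.

For \eqref{eq:narrow}, put
\[
 \eta=\sqrt{R/p},\qquad h=36\{n\eta+\nu+\log(2R)\},\qquad
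 k=m+\lceil64nh/\ell_R\rceil=m+\lceil cn\delta\rceil .
\]
Since $k<n$ and $\ell_R\le n$, we have $64h<\ell_R$ and $k\ge m+64h$. Since $P$
has trace $R$, some coordinate vector $e$ satisfies $\|Pe\|\le\eta<1$. We will
change $k$ entries of the corresponding column.

\emph{Step 1: choice of rows.}
We use the following form of the matrix Chernoff inequality
\citep[Theorem 1.1]{tropp2012}. If $W$ is a sum of independent positive
semidefinite $R\times R$ matrices of norm at most one and
$\rho=\lambda_{\min}(\mathbb EW)$, then
$\Pr\{\lambda_{\min}(W)\le\rho/2\}\le R\exp(-\rho/8)$.

Include each index in a set $I_1$ independently with probability $32h/\ell_R$,
and let $W$ be the restriction of $PC_{I_1}P$ to $\Vc$. Then $\rho=32h$ and
$R\exp(-4h)<1/2$. By Markov's inequality, $|I_1|\le64nh/\ell_R$ with probability
at least $1/2$. So some $I_1$ satisfies this size bound and
$\lambda_{\min}(W)\ge16h$. Fix $I\supset I_0\cup I_1$ with $|I|=k$, and write
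$A=A_I$ and $C=C_I$. The set
\[
 K=\{\xi\in\Vc:\xi^TC\xi\le h\}
\]
is an ellipsoid in $\Vc$, and $\|\xi\|\le1/4$ on $K$.

\emph{Step 2: a family of contaminations.}
For $\xi\in K$ and $i\in I$, define
\[
 \alpha_i=y_i^T\xi,\qquad r_i=\|e+\alpha_iy_i\|,\qquad
 z_i=(e+\alpha_iy_i)/r_i,
\]
and put $B=\sum_{i\in I}z_iz_i^T$ and $M=M(\xi)=A+B$. Here $|\alpha_i|\le1/4$,
$r_i\in[3/4,5/4]$, and $\sum_{i\in I}\alpha_i^2=\xi^TC\xi\le h$. If
$\alpha_i\ne0$, then $z_i$ is, up to sign, the normalization of
$x_i+(\|x_i\|/\alpha_i)e$. If $\alpha_i=0$, it is the limit of the normalizations
of $x_i+te$. Thus each $M(\xi)$ is attained or approached by contaminating a
$k\times1$ block. It suffices to find $\xi$ for which $M(\xi)$ is broken.

For unit vectors $a,b$, let $d(a,b)=\{1-(a^Tb)^2\}^{1/2}=\|aa^T-bb^T\|$. This is
the distance from $a$ to the line spanned by $b$, and it satisfies the triangle
inequality. We have $d(e,z_i)\le|\alpha_i|$, so
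\begin{equation}\label{eq:B}
 \sum_{i\in I}d(e,z_i)^2\le h,\qquad
 a^TBa=k-\sum_{i\in I}d(a,z_i)^2\quad\text{for }\|a\|=1 .
\end{equation}
Hence $\lambda_1(B)\ge k-h$, and $\lambda_2(B)\le h$ because $B$ has trace $k$.
By Weyl's inequality and \eqref{eq:lamR},
\begin{equation}\label{eq:tail}
 \lambda_{R+1}(M)\le\lambda_R(A)+\lambda_2(B)\le m+2h .
\end{equation}

\emph{Step 3: a candidate eigenvector.}
The vector $w_0=\Pi e/\|\Pi e\|$ satisfies $d(w_0,e)=\|Pe\|\le\eta$. By
\eqref{eq:B} and the triangle inequality,
\[
 \mu:=\lambda_1(\Pi M\Pi)\ge w_0^TBw_0\ge k-2h-2k\eta^2\ge k-4h\ge m+60h .
\]
On the other hand,
$\lambda_2(\Pi M\Pi)\le\lambda_1(\Pi A\Pi)+\lambda_2(B)\le\nu+h\le2h$. So $\mu$
is a simple eigenvalue of $\Pi M\Pi$, with a unit eigenvector $w\in\Vc^\perp$.
We have $w^TBw\ge\mu-\nu\ge k-5h$, and \eqref{eq:B} yields
\[
 k\,d(e,w)^2\le2\sum_{i\in I}\{d(e,z_i)^2+d(w,z_i)^2\}\le12h .
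\]
As $k\ge64h$, it follows that $|e^Tw|>3/4$. Choose the sign of $w$ so that
$e^Tw>3/4$. Then $w=w(\xi)$ is continuous on $K$.

\emph{Step 4: making it an eigenvector of $M$.}
Define the continuous map $F:K\to\Vc$ by $F(\xi)=PM(\xi)w(\xi)$. Let $\xi$ lie on
the boundary of $K$, so that $\sum_{i\in I}\alpha_i^2=h$. The numbers
\[
 \beta_i=\frac{z_i^Tw}{r_i}=\frac{e^Tw+\alpha_iy_i^Tw}{r_i^2}
\]
lie in $[1/4,4/3]$, and $|\xi^Te|\le\eta/4$. Therefore
\[
 \xi^TBw=\sum_{i\in I}\beta_i(\xi^Te+\alpha_i^2)
 \ge\frac h4-\frac{k\eta}3\ge\frac h4-\frac h{108}.
\]
Also $\xi^TSw=0$ and $w^TCw\le w^TSw\le\nu$. By the Cauchy--Schwarz inequality,
\[
 \xi^TAw=-\xi^TCw\ge-\sqrt{h\nu}\ge-h/6 .
\]
Adding the two bounds shows that $\xi^TF(\xi)>0$ on the boundary of $K$.

Let $\|\cdot\|_K$ be the norm on $\Vc$ with unit ball $K$. If $F$ had no zero,
Brouwer's theorem would give a fixed point of $-F/\|F\|_K:K\to K$. This would be
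a boundary point with $\xi^TF(\xi)<0$, a contradiction. So $PMw=0$ for some
$\xi\in K$, and for this $\xi$ we get $Mw=\Pi M\Pi w=\mu w$. By \eqref{eq:tail},
$\mu>\lambda_{R+1}(M)$. Hence $w$ lies in every leading subspace of $M$, and $M$
is broken.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:ties}}
\begin{proof}
The only step above that depends on ties is the case $\gap(A_I)=k$ in the proof
of (i). It is needed only if $\gamma_m=m$, and the proof of (iii) uses only the
lower bound from (i). If $\gamma_m=m$, then $m<n$, and Lemma~\ref{lem:delete}
(proved next) gives $\gamma_{m+1}^2\le m^2+1<(m+1)^2$. The case $\gap(A_I)<k$
then gives breakdown with $m+1$ rows.

Now let $n\ge3$, and fix $I$ with $k=|I|\ge1$. The product
$\prod_{a\ne b}\{\lambda_a(A_I)-\lambda_b(A_I)-k\}$ is a symmetric polynomial in
the eigenvalues of $A_I$, hence a rational function of $X$. It vanishes when
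$\gap(A_I)=k$, so it suffices to show that it is not identically zero. If
$n-k\le1$, all eigenvalues lie in $[0,1]$ while $k\ge2$. If $n-k\ge2$, let all
but one of the retained rows be equal, and let the last make a small nonzero
angle with them. The nonzero eigenvalues are then $n-k-t$ and $t$ for a small
$t>0$, and no difference of eigenvalues is a positive integer.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:delete}}
\begin{proof}
Choose coordinates in which $A={\rm diag}(a_1,\dots,a_p)$ with
$a_1\ge\dots\ge a_p$, and let $\gamma=a_R-a_{R+1}$. Since
$\sum_i(y_{i,R}^2-y_{i,R+1}^2)=\gamma\ge0$, one of the vectors, say $y$, has
squared coordinates $t_1,\dots,t_p$ with $t_R\ge t_{R+1}$.

We show that $\gap(A-yy^T)^2\le\gamma^2+1$ for every ordered diagonal matrix $A$
and every $y$ with $\|y\|\le1$ and $t_R\ge t_{R+1}$. By continuity we may assume
that the $a_j$ are distinct and that all $t_j$ are positive. The ordered
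eigenvalues $a_j-d_j$ of $A-yy^T$ then strictly interlace the $a_j$. Thus all
$d_j>0$, and $a_j-d_j>a_{j+1}$ for $j<p$. Taking traces gives $\sum_jd_j\le1$.
The ratio of the two characteristic polynomials is
\[
 1+\sum_j\frac{t_j}{x-a_j}=\prod_j\Big(1+\frac{d_j}{x-a_j}\Big).
\]
Let $H(x)$ be the product of the factors with $j\notin\{R,R+1\}$. On
$[a_{R+1},a_R]$ each of these factors is decreasing, and it is positive by
interlacing. Hence $0<H(a_R)\le H(a_{R+1})$. Comparing residues at $a_R$ and
$a_{R+1}$,
\[
 d_R\Big(1+\frac{d_{R+1}}\gamma\Big)=\frac{t_R}{H(a_R)}
 \ge\frac{t_{R+1}}{H(a_{R+1})}=d_{R+1}\Big(1-\frac{d_R}\gamma\Big).
\]
This says that $\gamma(d_{R+1}-d_R)\le2d_Rd_{R+1}$. Consequently
\[
 \gap(A-yy^T)^2=(\gamma+d_{R+1}-d_R)^2
 \le\gamma^2+(d_R+d_{R+1})^2\le\gamma^2+1 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
Let $k=\psi(I)$. If $k>n$, then \eqref{eq:cert} is trivial. Otherwise apply
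Lemma~\ref{lem:delete} $k-|I|$ times, starting from $A_I$. This gives
\[
 \gamma_k^2\le\gap(A_I)^2+k-|I|\le(k-1)^2+k\le k^2,
\]
so $m\le k$. The choice $I=\emptyset$ gives $m\le\lceil g\rceil+1$. If $|I|=k$,
then $A_I$ has trace $n-k$, so $\gamma_k\le(n-k)/R$. Hence
$m\le\lceil n/(R+1)\rceil$.

Since $\Vc^\perp$ has codimension $R$, the Courant--Fischer theorem gives
$\lambda_1(\Pi A_I\Pi)\ge\lambda_{R+1}(A_I)$, so $n_R\le m$. Finally,
$\lambda_R(A_I)\ge\ell_R-|I|$ and $\lambda_1(\Pi A_I\Pi)\le\ell_{R+1}$. Thus
\eqref{eq:nR} implies $g-n_R\le n_R$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
It is NP-complete to decide whether a graph of maximum degree at most three has a
vertex cover of size at most $k$ \citep{garey1976}. Take such a graph with
$N\ge2$ vertices and $1\le k\le N$. Add isolated vertices until there are
$n_0=4N+5k-3$ vertices, and let $G$ be the adjacency matrix.

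Give $X$ one row for each vertex. This row has a one in a column common to all
vertices, a one in the column of each incident edge, and ones in as many private
columns as are needed to make four ones in total. Append $N$ rows equal to a new
coordinate vector. These are orthogonal to the vertex rows and contribute the
eigenvalue $N$ to $S$. The Gram matrix of the normalized vertex rows is
$(\mathbf 1\mathbf 1^T+3\,\Id+G)/4$. Its first eigenvalue is at least
$(n_0+3)/4>N$, and its second is at most $3/2$ because $\|G\|\le3$. Thus
$\ell_2=N$ and $g>0$.

Suppose that there is a vertex cover of size at most $k$. Enlarge it to size $k$
and delete its rows. The remaining vertex rows have Gram matrix
$(\mathbf 1\mathbf 1^T+3\,\Id)/4$, with eigenvalues $(n_0-k+3)/4=N+k$ (simple)
and $3/4$. Hence $\gap(A_I)=k$ and $m_1\le k$.

Suppose that there is no such cover, and let $|I|\le k$. The $r\ge n_0-k$
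remaining vertices span at least one edge. Evaluating the Rayleigh quotient of
their Gram matrix at $\mathbf 1$ gives
\[
 \lambda_1(A_I)\ge(r+3+2/r)/4>N+k .
\]
Since $\lambda_1(\Pi A_I\Pi)\le\ell_2=N$, we obtain $n_1>k$.

Therefore $L(X)\le k$ if and only if the cover exists.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ptas}}
\begin{proof}
We may assume $m>s$. By \eqref{eq:cert}, every recorded value is at least $m$.

Consider the rounding loop. The function $t\mapsto\Phi_T(a+t(e_i-e_j))$ is a
polynomial of degree at most two, in which $t^2$ has coefficient
\[
 \|Y_i-Y_j\|_{\rm F}^2-2=-2(y_i^Ty_j)^2\le0 .
\]
It is concave, so a step of the loop does not increase $\Phi_T$. Each step makes
at least one more coordinate an integer. Since $\sum_ia_i=k$, there cannot be
exactly one non-integer coordinate. The loop therefore ends after at most $n$
steps at the indicator of a set $I$ with $|I|=k$. If $a^*$ is the minimizer found
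before the loop, then
\begin{equation}\label{eq:round}
 \|C_I-T\|_{\rm F}^2\le\Phi_T(a^*)\le f_T(a^*)+k .
\end{equation}

Now take $k=m$, and draw $i_1,\dots,i_s$ independently and uniformly from $I_0$.
Then $\mathbb ET=C_{I_0}$, and $\mathbb E\|T-C_{I_0}\|_{\rm F}^2\le m^2/s$ because
$\|Y_i\|_{\rm F}=1$. So one of the tuples examined has
$\|T-C_{I_0}\|_{\rm F}^2\le m^2/s$. The indicator of $I_0$ is feasible, so
$f_T(a^*)\le m^2/s$ for this tuple. By \eqref{eq:round} and $m>s$, we get
$\|C_I-T\|_{\rm F}^2\le2m^2/s$. Hence
$\|A_I-A_{I_0}\|\le(1+\sqrt2)m/\sqrt s$, and Weyl's inequality gives
$\gap(A_I)\le m+5m/\sqrt s$. It follows that
\[
 \widehat m\le\psi(I)\le m+\frac{5m}{\sqrt s}+2
 \le m+\frac{7m}{\sqrt s}\le(1+\eps)m .
\]

The algorithm examines $n^{O(s)}$ sets and tuples. For rational $X$, the matrices
$Y_i=x_ix_i^T/\|x_i\|^2$ are rational. Each minimization is a rational convex
quadratic program, which can be solved exactly in polynomial time
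\citep{kozlov1979}. Eigengaps of rational matrices can be compared with integers
in polynomial time by real root isolation. This gives the stated running time.
\end{proof}

\end{document}
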